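# Reliability limits of twice-universal denoising

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how unlikely it can be made that a universal denoiser does noticeably worse than the best symbol-by-symbol rule. Consider a known invertible channel on $M$ letters with positive transition probabilities, a loss for which no constant reconstruction is always optimal, and window orders $k_n\to\infty$ with $k_nM^{2k_n}=o(n)$. We prove that a denoiser can be universal for order $k_n$ and keep this probability below $e^{-a_n}$, for all clean sequences and every fixed tolerance, if and only if $a_n=o(n/\sqrt{k_n})$. Under the same assumptions, we characterize the confidence levels that can be attained at all orders $k\le k_n$ simultaneously. On the binary symmetric channel with Hamming loss, and with $k_n\le\nu\log_2 n$ for some $\nu<1/2$, the TU-DUDE falls short of the threshold by a factor of order at least $\sqrt{k_n}$. Finally, we exhibit a channel with zero entries for which the threshold is $n/k_n$.

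**Keywords:** Universal denoising, twice-universality, large deviations, channel dispersion, loss estimation.

## 1 Introduction

In discrete denoising, an unknown sequence $x^n$ is to be reconstructed from the output of a known memoryless channel. The DUDE of Weissman et al. [1] does this asymptotically as well as the best sliding window denoiser of a given order $k$. Lower bounds on the expected regret were proved in [3]. Ordentlich, Viswanathan and Weinberger [2] asked for a *twice-universal* denoiser, one that competes with all orders $k\le k_n$ at once and gives up little at each of them. Their TU-DUDE selects an order by minimizing the unbiased loss estimate of [7]. Its expected regret exceeds the DUDE's bound by $O((k_n+1)^{5/4}n^{-1/4})$.

A twice-universal source code meets its guarantee on every input. A denoiser can only do so with high probability over the noise, and much of [2] is concerned with this difficulty. It is shown there that the unbiased estimate of the DUDE's loss does not concentrate exponentially. The growth of the penalty with $k_n$, which has no counterpart in compression, is attributed to estimation error. This leaves open whether another estimator, or another kind of denoiser, could enlarge the range of orders without losing reliability at the low orders.

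The best tail bound we know of is due to Moon and Weissman [4]. It shows that the DUDE of order $k$ exceeds its target by a fixed amount with probability $e^{-\Omega(n/(k+1))}$. Against symbol-by-symbol rules, the exponent is therefore of order $n$ if nothing else is required, and at least of order $n/k_n$ if universality for order $k_n$ is also required. For *causal* rules there is no such gap. The estimation error is then a martingale with bounded increments whatever the order [5, 6], so one can compete with $e^{o(n)}$ rules at an exponent of order $n$.

We show that, for positive channels and nontrivial losses, the threshold in denoising is $n/\sqrt{k_n}$. The lower bound applies to every denoiser. We then determine which exponents can be attained at all orders together. These exponents constrain one another: as the exponent at order zero approaches its threshold, the exponent available at order $k_n$ decreases.

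The lower bound rests on the following idea. A sliding window of order $k$ can decode a block code of length $k+1$, so a universal denoiser must in effect decode it too. If the rate equals the mutual information, the output of a random code is within $O(\sqrt k)$ nats per block of the output of a memoryless source. That source therefore imitates the code with probability $e^{-O(n/\sqrt k)}$. When it does, the denoiser corrects errors that did not occur.

The coding ingredients are classical: approximation of output statistics [8], channel dispersion [9], and the output distribution of good codes [10]. We also hide the starting positions of codewords, as is done in covert communication [11]. For the upper bound, the closest earlier work is by Ordentlich [5]. He adds a little noise to the observation in order to match, in expectation, the better of two arbitrary denoisers on the binary symmetric channel. We combine that idea with estimation conditional on the perturbed data, as in data fission [12] and the coupled bootstrap [13]. Comparing expected losses is not enough here, because the comparator depends on the realized noise. We therefore add noise repeatedly and use a recurrence argument.

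Section 2 fixes notation and Section 3 states the results. Section 4 proves the lower bound. Section 5 develops two properties of added noise, which Section 6 uses to construct the denoiser and prove the main theorems. Section 7 treats the TU-DUDE and a channel with zero entries.

## 2 Notation and Preliminaries

The alphabet $\mathcal A$ has $M\ge2$ letters, and logarithms are natural. The channel matrix $\Pi$ is invertible throughout. We call it *positive* if its smallest entry $\pi_{\min}$ is positive, in which case its largest entry $\pi_{\max}$ is less than one. The output for a clean sequence $x^n$ is denoted by $Z^n$.

Subtracting a constant from a row of the loss matrix $\Lambda$ does not affect excess losses. After rescaling, we may thus assume that $0\le\Lambda\le1$ and that each $x$ has a reconstruction $a^*(x)$ with $\Lambda(x,a^*(x))=0$. Reconstruction symbols with identical columns are identified. The loss is *nontrivial* if no column is zero, that is, if no constant reconstruction is always optimal. We write
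$$L(x^n,u^n)=\frac1n\sum_{i=1}^n\Lambda(x_i,u_i).$$

A denoiser is a map $\hat X^n:\mathcal A^n\to\mathcal A^n$. The class $\mathcal S_k$ consists of the maps $f:\mathcal A^{2k+1}\to\mathcal A$, which act by $f(z^n)[i]=f(z_{i-k}^{i+k})$ after $z^n$ is padded with a fixed symbol. Thus $\log|\mathcal S_k|\le M^{2k+1}\log M$. Put
$$D_k(x^n,z^n)=\min_{f\in\mathcal S_k}L(x^n,f(z^n)).$$
The $k$-th order *regret* and *failure probability* of a denoiser are
$$\hat R_k(\hat X^n)=\max_{x^n}E\big[L(x^n,\hat X^n(Z^n))-D_k(x^n,Z^n)\big],$$
$$T_k(\hat X^n,\epsilon)=\max_{x^n}\Pr\big(L(x^n,\hat X^n(Z^n))-D_k(x^n,Z^n)>\epsilon\big).$$
Both are nondecreasing in $k$. In [1, 2, 4] the first and last $k$ positions are left out of the loss. This changes the excess loss by at most $4k/n$ and affects none of the statements in Section 3.

A sequence of denoisers is *universal for* $\mathcal S_{k_n}$ if $\hat R_{k_n}(\hat X^n)\to0$. We call $k_n$ *admissible* if $k_n\to\infty$ and $k_nM^{2k_n}=o(n)$. These are the divergent sequences for which the regret bound of [1] vanishes.

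By [4, Theorem 3], taken with no shifts, the probability that the DUDE of order $k$ has $k$-th order excess loss above $\epsilon$ is at most
$$2(k+1)\exp\left(-\frac{(n-2k)\epsilon^2}{2(k+1)L_{\max}^2}+2M^{2k+1}\log M\right). \tag{1}$$
Here $L_{\max}$ depends only on $(\Pi,\Lambda)$, and positivity is not needed.

Unless stated otherwise, constants depend only on $(\Pi,\Lambda)$.

## 3 Confidence profiles: definitions and main results

A sequence of denoisers is *safe at speed* $a_n$ if, for every $\epsilon>0$,
$$T_0(\hat X^n,\epsilon)\le e^{-a_n}\quad\text{for all sufficiently large }n.$$

**Theorem 1.** *Let $\Pi$ be positive, $\Lambda$ nontrivial, $k_n$ admissible, and $a_n\ge1$. There is a sequence of denoisers that is universal for $\mathcal S_{k_n}$ and safe at speed $a_n$ if and only if*
$$a_n=o\big(n/\sqrt{k_n}\big).$$

The lower bound behind Theorem 1 also holds for large fixed $k$, which gives the following.

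**Corollary 2.** *Let $\Pi$ be positive and $\Lambda$ nontrivial. There is $\epsilon_0>0$ such that, whenever $\hat R_k(\hat X^n)\to0$ for every fixed $k$, we have $T_0(\hat X^n,\epsilon_0)=e^{-o(n)}$. Moreover, for such denoisers, any estimators $\hat L_n:\mathcal A^n\to\mathbb R$ satisfy*
$$\max_{x^n}\Pr\big(|\hat L_n(Z^n)-L(x^n,\hat X^n(Z^n))|>\epsilon_0/3\big)=e^{-o(n)}.$$

Theorem 6 of [2] gives a polynomial lower bound for one estimator and one denoiser. The bound in Corollary 2 is only subexponential, but it covers all estimators and all universal denoisers.

To treat all orders together, define a *confidence profile* to be an array
$$a_n(0)\ge a_n(1)\ge\dots\ge a_n(k_n)\ge1 .$$
It is *achievable* if a single sequence of denoisers satisfies, for every $\epsilon>0$ and all sufficiently large $n$,
$$T_k(\hat X^n,\epsilon)\le e^{-a_n(k)}\quad\text{for all }k\le k_n .$$
Requiring monotonicity loses nothing, since $T_k$ is nondecreasing in $k$.

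**Theorem 3.** *Let $\Pi$ be positive, $\Lambda$ nontrivial, and $k_n$ admissible. Given a confidence profile, put*
$$\rho_n(k)=\frac{n}{a_n(0)\sqrt{k+1}} .$$
*The profile is achievable if and only if*
$$\text{(i)}\quad \rho_n(k_n)\to\infty\qquad\text{and}\qquad\text{(ii)}\quad \max_{k\le k_n}\frac{(k+1)\,a_n(k)}{n\log\rho_n(k)}\to0 .$$

For example, take $a_n(0)=n/(g_n\sqrt{k_n})$, where $g_n\to\infty$ and $g_n\le k_n^{1/4}$. All orders up to $\sqrt{k_n}$ can share this speed. The speeds then available at order $k_n$ are exactly those that are $o((n/k_n)\log g_n)$. Thus, giving up a factor $g_n$ at order zero gains a factor $\log g_n$ at the highest order.

The last two results concern the denoiser of [2] and the role of positivity.

**Theorem 4.** *Consider the binary symmetric channel with crossover probability $\alpha\in(0,1/2)$ and Hamming loss. Let $1\le k_n\le\nu\log_2n$ for a constant $\nu<1/2$. With $\epsilon_1=\alpha(1-2\alpha)^2/10$, for all sufficiently large $n$,*
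$$T_0\big(\hat X^{n,k_n}_{\text{TU-DUDE}},\epsilon_1\big)\ge\tfrac14\,2^{-n/(k_n+1)} .$$

**Theorem 5.** *Let $\mathcal A=\{0,1,2\}$, $\Pi(x,x)=\Pi(x,x+1\bmod3)=1/2$, and $\Lambda(x,a)=\frac{x+1}{3}1(a\ne x)$. Let $k_n$ be admissible. Universality for $\mathcal S_{k_n}$ is compatible with safety at speed $a_n\ge 1$ if and only if $a_n=o(n/k_n)$. A confidence profile is achievable if and only if $a_n(0)=o(n/k_n)$.*

## 4 Hidden codes and a lower bound for all denoisers

Fix an input distribution $P$ of full support. Let $(X,Z)$ be an input-output pair, and let $Q$ be the law of $Z$. We assume the following.

> **(B)** For each $z$, the posterior loss $E[\Lambda(X,a)\mid Z=z]$ has a unique minimizer $a=\phi(z)$, and $\beta=E\Lambda(X,\phi(Z))>0$.

Let $\gamma>0$ be the smallest gap, over all $z$, between the best and second best posterior losses. Put $r(x,z)=\Pi(x,z)/Q(z)$, and extend $r$ multiplicatively to words. Then
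$$\sum_xP(x)r(x,z)=1,\qquad\sum_zQ(z)r(x,z)=1. \tag{2}$$
Let $I$ and $V$ be the mean and variance of $\log r(X,Z)$. Invertibility gives $I>0$.

If $\Pi$ is positive and $\Lambda$ is nontrivial, then almost every $P$ satisfies (B). Indeed, each tie imposes a nonzero homogeneous linear equation on $P$, and $\beta>0$ because all pairs $(x,z)$ have positive probability. In this case $V>0$ as well, since a constant $r$ would make the rows of $\Pi$ equal.

### 4.1 Safe denoisers rarely depart from the Bayes rule

Given a denoiser and $\epsilon>0$, let $\mathcal B$ be the set of $z^n$ for which $\hat X^n(z^n)[i]\ne\phi(z_i)$ at more than $2\epsilon n/\gamma$ positions.

**Lemma 6.** *If $n\ge2/\epsilon^2$, then $Q^n(\mathcal B)\le2T_0(\hat X^n,\epsilon)$.*

*Proof.* Let $X^n$ be i.i.d. with law $P$. Given $Z^n=z^n\in\mathcal B$, the difference $L(X^n,\hat X^n(z^n))-L(X^n,\phi(z^n))$ is an average of independent variables in $[-1,1]$, with mean above $2\epsilon$. By Chebyshev's inequality, it exceeds $\epsilon$ with probability at least $1/2$. Since $\phi\in\mathcal S_0$, the unconditional probability of this event is at most $T_0(\hat X^n,\epsilon)$. □

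### 4.2 Frames

Put $\ell=k+1$ and $\tau=\ell I$. Let $\mathcal C=(c_1,\dots,c_J)$ be a codebook of words of length $\ell$. A *frame* is a random input of length $4\ell$ together with its channel output. To form it, choose $j\in\{1,\dots,J\}$ and $d\in\{\ell,\dots,2\ell-1\}$ uniformly and independently, set $X_{d+1}^{d+\ell}=c_j$, and draw the other inputs independently from $P$. Define
$$U=\log r(c_j,Z_{d+1}^{d+\ell})-\tau,\qquad S=e^{-\tau}\sum_{(j',d')\ne(j,d)}r(c_{j'},Z_{d'+1}^{d'+\ell}),$$
where the sum runs over $1\le j'\le J$ and $0\le d'\le3\ell$. Let
$$H=\Big\{U\ge0,\ \ \sum_{i=d+1}^{d+\ell}\Lambda(X_i,\phi(Z_i))\ge\beta\ell/2\Big\}.$$

We shall condition on an event $G$ determined by $(c_j,Z_{d+1}^{d+\ell})$. Write $\mu$ for the law of the frame given $G$, and $\mu_Z$ for its output marginal. We call $(\mathcal C,G)$ an *$(\eta,p,\Delta)$-design* if
$$\Pr(G)\ge p,\quad \mu(H)\ge\tfrac15,\quad J\ell e^{-\tau}\le\eta,\quad E_\mu S\le\eta,\quad D(\mu_Z\|Q^{4\ell})\le\Delta .$$

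**Lemma 7.** *There is a constant $C_0\ge1$ such that, for every $\eta\in(0,1/3]$ and all sufficiently large $\ell$:*

*(a) there is an $\big(\eta,\,1,\,C_0(\sqrt{V\ell}+\log(1/\eta))\big)$-design;*

*(b) if $V>0$, there is an $(\eta,\,w^2/\ell,\,C_0w)$-design for every $w\in[\log\ell,\sqrt\ell]$.*

*Proof.* For a fixed codebook, the density of the unconditioned output with respect to $Q^{4\ell}$ is
$$\frac1{J\ell}\sum_{j'=1}^J\sum_{d'=\ell}^{2\ell-1}r(c_{j'},z_{d'+1}^{d'+\ell}).$$
At the realized output, this is at most $e^\tau(e^U+S)/(J\ell)$. Conditioning multiplies the density by at most $1/\Pr(G)$. Since $\log(e^U+S)\le U^++S$,
$$D(\mu_Z\|Q^{4\ell})\le\log\frac1{\Pr(G)}+\log\frac{e^\tau}{J\ell}+E_\mu U^++E_\mu S. \tag{3}$$

Now draw all codebook symbols independently from $P$. Given $(j,d)$, the pairs $(X_i,Z_i)$ in the frame are then i.i.d. In particular, $U$ is a sum of $\ell$ bounded, centered i.i.d. variables of variance $V$.

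Each term $r(\cdot,\cdot)$ in $S$ has mean one. For $j'\ne j$, this follows from independence and (2). For $j'=j$ and $d'>d$, the term is $\prod_{i=1}^\ell r(X_{d+i},Z_{d'+i})$. Integrate out the pairs at positions $d+1,d+2,\dots,d+\ell$ in that order. When its turn comes, each pair occurs in only one remaining factor, and only through its input, so (2) applies. For $d'<d$, use the reverse order. Hence
$$ES\le4\ell Je^{-\tau}. \tag{4}$$

For (a), let $G$ be the sure event and $J=\lfloor\eta e^\tau/(40\ell)\rfloor$. Then $ES\le\eta/10$ and $EU^+\le\sqrt{V\ell}$. The law of large numbers and the central limit theorem give $\Pr(H)\ge2/5$ for large $\ell$; if $V=0$, we use $U=0$ in place of the latter. Thus $\Pr(H\mid\mathcal C)\ge1/5$ with probability at least $1/4$.

Each of the events $E[S\mid\mathcal C]>\eta$ and $E[U^+\mid\mathcal C]>10\sqrt{V\ell}$ has probability at most $1/10$. Some codebook therefore has $\Pr(H\mid\mathcal C)\ge1/5$ and avoids both events. For this codebook, (3) is at most $\log(80/\eta)+10\sqrt{V\ell}+1$.

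For (b), let $G=H\cap\{U\le w\}$ and $J=\lfloor e^\tau/\ell^4\rfloor$. The Berry–Esseen theorem approximates $\Pr(0\le U\le w)$ to within $O(\ell^{-1/2})$. By Hoeffding's inequality, the second condition in $H$ fails with exponentially small probability. Consequently there is $c_1>0$ with $\Pr(G)\ge2c_1w/\sqrt\ell$ for large $\ell$, uniformly in the stated range of $w$. By (4), some codebook satisfies
$$\Pr(G\mid\mathcal C)-\ell^2E[S\mid\mathcal C]\ge \frac{2c_1w}{\sqrt\ell}-\frac4\ell\ge \frac{c_1w}{\sqrt\ell}.$$
For this codebook, $\Pr(G)\ge c_1w/\sqrt\ell$, $E_\mu S\le\ell^{-2}$, and $\mu(H)=1$. The right side of (3) is at most $\frac72\log\ell+w+O(1)\le6w$. This proves (b) when $w\le c_1\sqrt\ell$. For larger $w$, use the design from (a) and enlarge $C_0$. □

### 4.3 The conflict between orders

**Lemma 8.** *There are constants $\epsilon_0,C_1>0$ with the following property. Let $0<\epsilon\le\epsilon_0$, and let $n/\ell$ be sufficiently large in terms of $\epsilon$. Suppose that an $(\epsilon/30,p,\Delta)$-design exists, with $\Delta\ge1$. Then every denoiser with*
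$$T_0(\hat X^n,\epsilon)\le\exp(-C_1\epsilon n\Delta/\ell)$$
*satisfies $T_k(\hat X^n,\epsilon)\ge\frac12p^{C_1\epsilon n/\ell}$. If $p=1$, it also satisfies $\hat R_k(\hat X^n)\ge\epsilon$.*

*Proof.* Put
$$\eta=\frac{\epsilon}{30},\qquad\Gamma=2+\frac2\gamma,\qquad \epsilon_0=\frac{\beta}{192\Gamma},\qquad B=\Big\lceil\frac{24\Gamma\epsilon n}{\beta\ell}\Big\rceil .$$
For large $n/\ell$ we have $B\le48\Gamma\epsilon n/(\beta\ell)$. Thus $4\ell B\le n$, and we can choose $C_1$ so that $C_1\epsilon n/\ell\ge201B/\beta$.

Let $\mathbb P$ be the law of $B$ independent frames followed by i.i.d. input-output pairs, up to total length $n$. Let $\mathbb P^*$ be $\mathbb P$ conditioned on $G$ in every frame, so that $\mathbb P\ge p^B\mathbb P^*$. Below, $L_{\hat X}$, $L_\phi$ and $L_f$ denote the realized losses of the indicated denoisers.

*The denoiser stays close to $\phi$.* The output marginal of $\mathbb P^*$ has divergence at most $B\Delta$ from $Q^n$. By data processing,
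$$\mathbb P^*(Z^n\in\mathcal B)\log\frac1{Q^n(\mathcal B)}\le B\Delta+\log2\le2B\Delta .$$
Lemma 6 and the hypothesis give $\log(1/Q^n(\mathcal B))\ge200B\Delta/\beta$. Hence
$$\mathbb P^*(Z^n\in\mathcal B)\le\beta/100. \tag{5}$$

*A sliding window does better than $\phi$.* A pair consisting of an interval of length $\ell$ and an index $j$ is a *match* if the output $v$ on that interval satisfies $r(c_j,v)\ge e^\tau$. Define $f\in\mathcal S_k$ as follows. If exactly one match covers the center of the window, output $a^*(x)$, where $x$ is the codeword symbol aligned with the center. Otherwise, apply $\phi$ to the center.

Call a match inside $[1,n]$ *false* if it is not one of the $B$ planted pairs. A frame contains at most $S$ false matches. An interval that is not contained in a frame avoids every possible codeword location, so its output has law $Q^\ell$ under $\mathbb P^*$. By (2) and Markov's inequality, its expected number of matches is at most $Je^{-\tau}\le\eta/\ell$.

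Let $F$ count the positions that are covered by a false match or lie among the first or last $\ell$. Then
$$E^*F\le2\ell+\ell\,(B\eta+n\eta/\ell)\le3\eta n=\epsilon n/10 .$$
At every other position, $f$ has zero loss if the position belongs to a planted codeword with $U\ge0$, and agrees with $\phi$ otherwise. If $N_H$ counts the frames in which $H$ holds, it follows that
$$n(L_\phi-L_f)\ge\tfrac12\beta\ell N_H-F. \tag{6}$$

*The failure probability.* Under $\mathbb P^*$, the variable $N_H$ is binomial with success probability at least $1/5$. For large $B$, each of the events $N_H<B/6$ and $F>\epsilon n$ has probability at most $1/10$. By (5), with probability at least $1/2$ neither occurs and $Z^n\notin\mathcal B$. In that case (6) gives
$$L_{\hat X}-D_k\ge\frac{\beta\ell B}{12n}-\epsilon-\frac{2\epsilon}\gamma>\epsilon .$$
This event therefore has $\mathbb P$-probability at least $p^B/2$. Under $\mathbb P$, the sequence $Z^n$ is the channel output for $X^n$, so the same bound holds for some fixed clean sequence.

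*The regret.* If $p=1$, then $\mathbb P^*=\mathbb P$. At positions after the frames, $\phi$ is the Bayes rule given all of $Z^n$, so the denoiser gains nothing over $\phi$ in expectation. Within the frames, its total gain is at most $2\epsilon n/\gamma$ when $Z^n\notin\mathcal B$, and at most $4\ell B$ otherwise. By (5) and (6),
$$E[L_{\hat X}-L_f]\ge\Big(\frac1{10}-\frac4{100}\Big)\frac{\beta\ell B}n-\frac\epsilon{10}-\frac{2\epsilon}\gamma\ge\epsilon .$$
Since the left side is an average over clean sequences and $L_f\ge D_k$, we obtain $\hat R_k(\hat X^n)\ge\epsilon$. □

Combining Lemmas 7(b) and 8 gives the lower bound in its final form.

**Proposition 9.** *Let $\Pi$ be positive and $\Lambda$ nontrivial. There is a constant $C$ such that the following holds for $0<\epsilon\le\epsilon_0$, whenever $\ell=k+1$ and $n/\ell$ are sufficiently large in terms of $\epsilon$. For every denoiser and every $w\in[\log\ell,\sqrt\ell]$,*
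$$T_0(\hat X^n,\epsilon)\le\exp\Big(-\frac{C\epsilon nw}{\ell}\Big)\quad\Longrightarrow\quad T_k(\hat X^n,\epsilon)\ge\frac12\exp\Big(-\frac{C\epsilon n}{\ell}\log\frac{\sqrt\ell}{w}\Big).$$
*For $w=\sqrt\ell$, the same hypothesis also implies $\hat R_k(\hat X^n)\ge\epsilon$.*

## 5 Added noise and its properties

In this section $\Pi$ is positive, $x^n$ is fixed, and $\epsilon,\theta\in(0,1)$. Let
$$W(z,y)=(1-\theta)\,1(y=z)+\theta/M .$$
Set $Y^{(0)}=Z^n$, and obtain $Y^{(m)}$ by passing $Y^{(m-1)}$ through the memoryless channel $W$. Put $N=\lfloor1/\theta\rfloor$ and $\mathbf Y=(Y^{(1)},\dots,Y^{(N)})$.

### 5.1 Conditional loss estimation

Define
$$\psi(z,y,a)=\frac1{W(z,y)}\sum_x\Pi^{-1}(z,x)\,(\Pi W)(x,y)\,\Lambda(x,a),\qquad \tilde L(u^n)=\frac1n\sum_{i=1}^n\psi(Z_i,Y_i^{(1)},u_i).$$

**Lemma 10.** *There is $c_2\in(0,1]$ such that every reconstruction $u^n$ determined by $\mathbf Y$ satisfies*
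$$\Pr\big(|\tilde L(u^n)-L(x^n,u^n)|>\epsilon\ \big|\ \mathbf Y\big)\le2e^{-c_2\epsilon^2\theta n}.$$

*Proof.* Given $\mathbf Y$, the $Z_i$ are independent. With $y=Y_i^{(1)}$, the conditional law of $Z_i$ is $\Pi(x_i,z)W(z,y)/(\Pi W)(x_i,y)$. Since $\sum_z\Pi(x_i,z)\Pi^{-1}(z,x)=1(x=x_i)$, the conditional mean of $\psi(Z_i,y,a)$ is $\Lambda(x_i,a)$.

Let $\kappa=\max_z\sum_x|\Pi^{-1}(z,x)|$. Then $|\psi|\le\kappa/W(z,y)\le\kappa M/\theta$. The conditional mean of $|\psi|$ is at most $\kappa/(\Pi W)(x_i,y)\le\kappa/\pi_{\min}$. The conditional variance is therefore at most $\kappa^2M/(\theta\pi_{\min})$, and Bernstein's inequality completes the proof. □

### 5.2 Recurrence

One round of added noise can ruin a rule that did well on the actual output. For example, the rule may depend on the parity of its window. The next lemma, a quantitative form of Poincaré's recurrence argument, shows that the rule is likely to do almost as well again in some later round.

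**Lemma 11.** *There is a constant $C_2$ with the following property. Let $h\ge1$ satisfy $s=\theta\sqrt h\le1$, and let $g:\mathcal A^n\to[0,1]$ depend on at most $3h$ coordinates. Then*
$$\Pr\big(g(Y^{(m)})>g(Y^{(0)})+\epsilon\ \text{ for all }1\le m\le N\big)\le C_2\sqrt s/\epsilon .$$

*Proof.* Let $R=\lfloor s^{-1/2}\rfloor$, so that $1\le R\le N$. For $0\le t\le R$, let
$$E_t=\{g(Y^{(t+m)})>g(Y^{(t)})+\epsilon\ \text{ for all }1\le m\le R\}.$$
Suppose that these events occur at times $t_1<\dots<t_q$. Then $g$ increases by more than $\epsilon$ at each step along $t_1,\dots,t_q,t_q+1$, so $q<1/\epsilon$. Hence $\sum_{t=0}^R\Pr(E_t)\le1/\epsilon$.

The law of $Y_i^{(t)}$ is a mixture of $\Pi(x_i,\cdot)$ and the uniform law, with weight at most $t\theta$ on the latter. Its $\chi^2$ divergence from $\Pi(x_i,\cdot)$, and hence its relative entropy, is at most $(t\theta)^2/\pi_{\min}$. By independence and Pinsker's inequality, the restrictions of $Y^{(t)}$ and $Y^{(0)}$ to the relevant coordinates are within total variation distance $t\theta\sqrt{3h/(2\pi_{\min})}$.

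The restricted chain is time-homogeneous, so the same quantity bounds $|\Pr(E_t)-\Pr(E_0)|$. Averaging over $t$ gives
$$\Pr(E_0)\le\frac1{\epsilon(R+1)}+Rs\sqrt{\frac3{2\pi_{\min}}}\le \frac{C_2\sqrt s}{\epsilon} .$$
The event in the lemma is contained in $E_0$. □

## 6 Denoiser construction and proofs

### 6.1 Construction

**Proposition 12.** *Let $\Pi$ be positive. There is a constant $c>0$, and for every $\epsilon\in(0,1)$ there is $\delta>0$, with the following property. If*
$$\frac1{K+1}\le\theta\le\frac\delta{\sqrt{K+1}},\qquad(K+1)M^{2K}\le\delta n, \tag{7}$$
*then some deterministic denoiser satisfies $T_k(\hat X^n,5\epsilon)\le e^{-cn\mathcal E_k}$ for all $k\le K$, where*
$$\mathcal E_k=\min\Big\{\epsilon^3\theta,\ \frac\epsilon{k+1}\log\frac1{\theta\sqrt{k+1}}\Big\}.$$

We first describe a randomized denoiser. Cut $\{1,\dots,n\}$ into consecutive blocks of length
$$h_0=\Big\lceil\frac{4\log(1/\theta)}{c_2\epsilon^2\theta}\Big\rceil ,$$
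the last possibly shorter, and generate $\mathbf Y$. A *candidate* is specified by one rule $f\in\mathcal S_K$ and an index $m_b\in\{1,\dots,N\}$ for each block $b$. On block $b$, the candidate agrees with $f(Y^{(m_b)})$. The denoiser outputs a candidate that minimizes $\tilde L$.

*Proof of Proposition 12.* Throughout, $\delta$ is sufficiently small in terms of $\epsilon$ and $\Pi$. From (7),
$$\theta n\ge M^{2K}/\delta,\qquad n\mathcal E_k\ge\epsilon^3M^{2K}/\delta,\qquad\mathcal E_k\le\theta\le\delta. \tag{8}$$

*Selection.* The candidates are determined by $\mathbf Y$. The logarithm of their number is at most
$$M^{2K+1}\log M+(n/h_0+1)\log(1/\theta)\le c_2\epsilon^2\theta n/2 .$$
By Lemma 10 and a union bound, the output has loss within $2\epsilon$ of the best candidate, except with probability
$$2e^{-c_2\epsilon^2\theta n/2}. \tag{9}$$

*Existence of a good candidate.* Fix $k\le K$. Let $h$ be the least multiple of $h_0$ that is at least $k+1$, and put $s=\theta\sqrt h$. If $h=h_0$, then $s\le\theta^{1/3}$. Otherwise $h<2(k+1)$ and $s\le(\theta\sqrt{k+1})^{1/2}$. In both cases,
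$$s\le\delta^{1/3},\qquad h\le\epsilon n,\qquad\frac\epsilon h\log\frac1s\ge c_3\mathcal E_k, \tag{10}$$
where $c_3=c_2/24$.

Group the blocks into $\lfloor n/h\rfloor$ segments of length $h$, leaving fewer than $h$ positions over. Fix $f\in\mathcal S_k$. For a segment, let $g(y^n)$ be the average loss of $f(y^n)$ on it. Call the segment *bad* if the event of Lemma 11 occurs for this $g$.

Since $k<h$, this event involves only the coordinates in the segment and the $h$ positions on either side. It has probability at most $q=C_2\sqrt s/\epsilon$. Moreover, the events for segments whose indices agree modulo three are independent.

A sum of independent indicators with mean at most $m$ reaches $t$ with probability at most $(em/t)^t$. Apply this to each residue class, with $m=qn/h$ and $t=\epsilon n/(3h)$. For small $\delta$ we have $3eq/\epsilon\le s^{1/4}$. The probability of at least $\epsilon n/h$ bad segments is thus at most $3s^{\epsilon n/(12h)}$. By (10), the probability that this happens for some $f\in\mathcal S_k$ is at most
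$$3\exp\big(M^{2K+1}\log M-c_3n\mathcal E_k/12\big). \tag{11}$$

Outside this event, take the rule $f$ that attains $D_k(x^n,Z^n)$. On each segment that is not bad, choose $m$ with $g(Y^{(m)})\le g(Z^n)+\epsilon$, and use it for all blocks of that segment. Use $m=1$ elsewhere. The resulting candidate has loss at most $D_k+3\epsilon$. Hence the excess loss of the randomized denoiser exceeds $5\epsilon$ with probability at most the sum of (9) and (11).

*Removing the randomness.* For each $z^n$, run the randomized denoiser once, independently, and record its output. This produces a deterministic denoiser at random. For fixed $(x^n,k)$, its failure probability is a sum of independent terms indexed by $z^n$, lying in the intervals $[0,\Pr(Z^n=z^n)]$. The squared lengths of these intervals sum to at most $\pi_{\max}^n$.

By Hoeffding's inequality, the sum exceeds its mean by more than $\pi_{\max}^{n/4}$ with probability at most $\exp(-2\pi_{\max}^{-n/2})$. There are only $(K+1)M^n$ pairs $(x^n,k)$, and $n\ge1/\delta$, so some realization avoids all of these deviations. For this denoiser, $T_k(\hat X^n,5\epsilon)$ is at most the sum of (9), (11) and $\pi_{\max}^{n/4}$. By (8), that sum is at most $e^{-cn\mathcal E_k}$. □

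### 6.2 Proofs of the main results

*Proof of Theorem 3.* Assume (i) and (ii), and fix $\epsilon\in(0,1)$. Take
$$K=k_n,\qquad\theta=\max\Big\{\frac1{K+1},\ \frac{a_n(0)}{c\epsilon^3n}\Big\}.$$
Admissibility and (i) give (7) for large $n$. We claim that $cn\mathcal E_k\ge a_n(k)$ for all $k\le K$.

The first term in $\mathcal E_k$ is large enough by the choice of $\theta$. If $\theta=1/(K+1)$, the second term is at least the first. Otherwise, by (i),
$$\log\frac1{\theta\sqrt{k+1}}=\log\big(c\epsilon^3\rho_n(k)\big)\ge\tfrac12\log\rho_n(k)$$
for large $n$, uniformly in $k$, and the claim follows from (ii).

Proposition 12 now gives the required bounds at tolerance $5\epsilon$. Letting $\epsilon$ decrease to zero sufficiently slowly with $n$ yields one sequence of denoisers that works for all tolerances.

Conversely, suppose that the profile is achievable. If (i) fails, then $a_n(0)\ge bn/\sqrt{k_n+1}$ along a subsequence, for some $b>0$. Apply Proposition 9 with $k=k_n$, $w=\sqrt\ell$ and $C\epsilon\le b$. It gives $T_{k_n}(\hat X^n,\epsilon)\ge1/2>e^{-a_n(k_n)}$, a contradiction.

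Now suppose that (i) holds and (ii) fails. Then there is $b\in(0,1]$ such that, along a subsequence, some $k=k(n)\le k_n$ satisfies
$$a_n(k)\ge\frac{bn}\ell\log\frac{\sqrt\ell}v,\qquad\text{where }\ \ell=k+1,\quad v=\frac{\ell a_n(0)}n. \tag{12}$$
Here $\sqrt\ell/v=\rho_n(k)\to\infty$. Since $a_n(0)\ge a_n(k)$, (12) gives $v\ge b\log(\sqrt\ell/v)$. Hence $v\to\infty$ and $\ell\to\infty$. Considering the cases $v\ge\ell^{1/4}$ and $v<\ell^{1/4}$ separately, we also get $v\ge(b/4)\log\ell$.

Thus $w=4v/b$ lies in $[\log\ell,\sqrt\ell]$ for large $n$. Choose $\epsilon\le\epsilon_0$ with $C\epsilon\le b/4$. Then $C\epsilon nw/\ell\le a_n(0)$, so Proposition 9 applies. Together with (12) and $a_n(k)\ge1$, it gives
$$T_k(\hat X^n,\epsilon)\ge\tfrac12e^{-a_n(k)/4}>e^{-a_n(k)},$$
again a contradiction. □

*Proof of Theorem 1.* Suppose that $a_n=o(n/\sqrt{k_n})$. Take $a_n(0)=\max\{a_n,\sqrt n\}$, and $a_n(k)=\sqrt n$ for $k\ge1$. Since $k_n=O(\log n)$, this profile satisfies (i) and (ii). The denoisers of Theorem 3 are then safe at speed $a_n$. They also satisfy $\hat R_{k_n}\le\epsilon+e^{-\sqrt n}$ for every $\epsilon>0$ and all large $n$. The regret is nonnegative, as constant clean sequences show, so it tends to zero.

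Conversely, fix $\epsilon\le\epsilon_0$. Universal denoisers eventually have $\hat R_{k_n}<\epsilon$. Proposition 9 with $w=\sqrt\ell$ then gives
$$T_0(\hat X^n,\epsilon)>\exp\big(-C\epsilon n/\sqrt{k_n+1}\big).$$
Safety forces $a_n\le C\epsilon n/\sqrt{k_n+1}$ for all large $n$, and $\epsilon$ was arbitrary. □

*Proof of Corollary 2.* For every large fixed $k$, Proposition 9 gives $T_0(\hat X^n,\epsilon_0)>\exp(-C\epsilon_0n/\sqrt{k+1})$ for all large $n$. This proves the first claim.

Suppose that the second claim fails, so that the probability in question is exponentially small along a subsequence. The loss of each $f\in\mathcal S_0$ can be estimated by
$$\frac1n\sum_{i=1}^n\sum_x\Pi^{-1}(Z_i,x)\sum_z\Pi(x,z)\Lambda(x,f(z)).$$
The error is an average of independent, bounded, centered variables, and so it concentrates exponentially.

Let $\tilde X^n$ select, from $\hat X^n$ and the members of $\mathcal S_0$, the denoiser with the least estimated loss. Along the subsequence, its loss is within $2\epsilon_0/3$ of the best of these, except with probability $e^{-bn}$ for some $b>0$. Thus $T_0(\tilde X^n,\epsilon_0)\le e^{-bn}$, while $\hat R_k(\tilde X^n)\le2\epsilon_0/3+o(1)$ for each fixed $k$. This contradicts Proposition 9 for any large $k$ with $C\epsilon_0/\sqrt{k+1}\le b$. □

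### 6.3 Discussion

**Why a square root?** The two halves of the proof reach the same scale for different reasons. In the lower bound, the information density of a block fluctuates by order $\sqrt k$, and a code can be hidden at that cost in divergence. In the upper bound, a window of order $k$ cannot detect added noise of rate $\theta\ll1/\sqrt k$. This leaves about $\theta n$ symbols with which to test candidate reconstructions.

**What remains open.** Our bounds match in their dependence on $n$ and on the orders, but not in their dependence on $\epsilon$. They concern tail probabilities, and they give no lower bound on the penalty in expectation defined in [2]. The denoiser of Section 6.1 searches a very large list, and we make no claim about its efficiency.

## 7 Two examples

### 7.1 The TU-DUDE

We recall the definition in [2] for the binary symmetric channel. The deinterleaved DUDE of order $k$ sorts the positions $k<i\le n-k$ into *cells*, according to $i\bmod(k+1)$ and the context $(z_{i-k}^{i-1},z_{i+1}^{i+k})$. A symbol whose relative frequency in a cell is below $2\alpha(1-\alpha)$ is replaced there by the other symbol. Ties are broken by a fixed rule.

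The TU-DUDE uses the order $k\le k_n$ with the least estimated loss. The estimate is an average over positions. Its $i$-th term depends on the map $s_i(a)=\hat X^n(z_1^{i-1}az_{i+1}^n)[i]$, as follows.

| $s_i$ | identity | complement | constant $z_i$ | constant $1-z_i$ |
|---|---|---|---|---|
| term | $\alpha$ | $1-\alpha$ | $-\frac{\alpha}{1-2\alpha}$ | $\frac{1-\alpha}{1-2\alpha}$ |

*Proof of Theorem 4.* Put $\ell=k_n+1$. Define a law $\lambda$ on output sequences by taking $\lfloor n/\ell\rfloor$ independent blocks of length $\ell$, followed by uniform bits. Each block has odd parity with probability $\alpha$ and is uniform given its parity. Then $\lambda\le2^{n/\ell}Q^n$, where $Q$ is uniform.

A window of order $k\le k_n$ contains at most one complete block, and proper subsets of a block are uniform. Each value of the window therefore has probability at least $\alpha4^{-k}$. Also, each value of its center has conditional probability at least $\alpha$ given the context.

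In particular, the count of either symbol in any cell has mean $m\ge n^\zeta$, for some fixed $\zeta>0$ and all large $n$. Sorting positions modulo $3\ell$ splits this count into at most $3\ell$ sums of independent indicators. By Bernstein's inequality, each sum deviates from its mean by more than $m^{2/3}$ with probability $e^{-\Omega(m^{1/3})}$. There are polynomially many counts, and $\ell=O(\log n)$. Hence, with $\lambda$-probability tending to one, all counts at all orders are $1+o(1)$ times their means. Assume this from now on.

At order $k_n$, each window contains the block of its center, and all positions in a cell have the same offset within their blocks. One symbol in each cell thus has frequency $\alpha+o(1)$, which is bounded below the threshold $2\alpha(1-\alpha)$. Changing $z_i$ moves only one count within its cell, so $s_i$ is constant and equal to the majority symbol. The estimated loss is
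$$-(1-\alpha)\frac\alpha{1-2\alpha}+\alpha\frac{1-\alpha}{1-2\alpha}+o(1)=o(1).$$

The selected order therefore has estimated loss at most $o(1)$. Every term in the table is at least $\alpha$ unless $s_i\equiv z_i$. So $s_i\equiv z_i$ at a fraction at least $\frac{1-2\alpha}{2-2\alpha}-o(1)$ of the positions. For large $n$, at least $(1-2\alpha)n/2$ of these positions lie in cells.

If $s_i\equiv z_i$, the symbol $1-z_i$ is replaced in the cell of $i$ even after its count is raised by one. It is then also replaced under the actual counts, and it makes up a fraction at least $\alpha/2$ of that cell. Consequently the TU-DUDE changes at least $\alpha(1-2\alpha)n/4$ symbols.

Apply Lemma 6 with $\epsilon=\epsilon_1$ and uniform $P$, for which $\phi$ is the identity and $\gamma=1-2\alpha$. We have shown that $\lambda(\mathcal B)\ge1/2$ for large $n$. Thus $Q^n(\mathcal B)\ge\frac12 2^{-n/\ell}$, and the theorem follows. □

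### 7.2 A channel with zero entries

*Proof of Theorem 5.* The channel matrix has determinant $1/4$, so it is invertible. Let $P$ be uniform. Given $Z=z$, the input is uniform on two symbols that have different positive weights in $\Lambda$. Hence (B) holds. Moreover, $r(X,Z)=3/2$ almost surely, so $V=0$.

Lemmas 6, 7(a) and 8 use only (B), and not positivity. They give a constant $C'$ such that, for every small $\epsilon>0$ and all large $n$, the bound
$$T_0(\hat X^n,\epsilon)\le\exp\Big(-\frac{C'\epsilon\log(1/\epsilon)\,n}{k_n+1}\Big)$$
implies both $\hat R_{k_n}(\hat X^n)\ge\epsilon$ and $T_{k_n}(\hat X^n,\epsilon)\ge1/2$. Since $\epsilon\log(1/\epsilon)\to0$ as $\epsilon\to0$, both necessity claims follow.

For sufficiency, use the DUDE of order $k_n$. By (1) and admissibility, it has $T_k\le T_{k_n}\le e^{-\Omega(n/k_n)}$ for every fixed tolerance and all $k\le k_n$. It is therefore universal, and it achieves every profile with $a_n(0)=o(n/k_n)$. □

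## References

[1] T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú, and M. J. Weinberger, "Universal discrete denoising: Known channel," *IEEE Trans. Inform. Theory*, vol. 51, pp. 5–28, 2005.

[2] E. Ordentlich, K. Viswanathan, and M. J. Weinberger, "Twice-universal denoising," HP Laboratories Technical Report HPL-2011-205, 2011.

[3] K. Viswanathan and E. Ordentlich, "Lower limits of discrete universal denoising," *IEEE Trans. Inform. Theory*, vol. 55, pp. 1374–1386, 2009.

[4] T. Moon and T. Weissman, "Discrete denoising with shifts," arXiv:0708.2566.

[5] E. Ordentlich, "Denoising as well as the best of any two denoisers," arXiv:2007.05905.

[6] T. Weissman, E. Ordentlich, M. J. Weinberger, A. Somekh-Baruch, and N. Merhav, "Universal filtering via prediction," *IEEE Trans. Inform. Theory*, vol. 53, pp. 1253–1264, 2007.

[7] E. Ordentlich, M. J. Weinberger, and T. Weissman, "Multi-directional context sets with applications to universal denoising and compression," in *Proc. IEEE Int. Symp. Inform. Theory*, pp. 1270–1274, 2005.

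[8] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inform. Theory*, vol. 39, pp. 752–772, 1993.

[9] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inform. Theory*, vol. 56, pp. 2307–2359, 2010.

[10] Y. Polyanskiy and S. Verdú, "Empirical distribution of good channel codes with nonvanishing error probability," *IEEE Trans. Inform. Theory*, vol. 60, pp. 5–21, 2014.

[11] B. A. Bash, D. Goeckel, and D. Towsley, "Covert communication gains from adversary's ignorance of transmission time," *IEEE Trans. Wireless Commun.*, vol. 15, 2016.

[12] J. Leiner, B. Duan, L. Wasserman, and A. Ramdas, "Data fission: splitting a single data point," arXiv:2112.11079.

[13] N. L. Oliveira, J. Lei, and R. J. Tibshirani, "Unbiased risk estimation in the normal means problem via coupled bootstrap techniques," arXiv:2111.09447.
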